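# How much does a quadratic term help the preconditioner of an interior-point method for primal block-angular problems?

Claude

*Autonomous unpublished manuscript*

**Abstract** A specialized interior-point method for primal block-angular problems applies a preconditioned conjugate gradient (PCG) to the $l$ linking constraints. It is known to work better on separable quadratic objectives than on linear ones. We quantify this advantage in two ways.

First, for bounded, strictly feasible problems satisfying a rank condition, the spectral radius $\rho$ that governs the preconditioner tends to 1 along the central path exactly when the linking multipliers are not unique. Then $1-\rho$ is of order $\mu^2$ for linear and of order $\mu$ for strictly convex objectives, $\mu$ being the barrier parameter. For such linear problems, a quadratic regularization and a vanishing shift of the linking right-hand side together keep $\rho$ away from 1, although neither does so alone.

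Second, we bound the number of PCG iterations, in exact arithmetic, when the linking right-hand side carries Laplace noise. Consider strictly convex multicommodity problems with bounded data, a bounded number of commodities, a feasibility margin and noise of order $1/\ln l$. With high probability, $O(\sqrt l)$ iterations suffice, up to logarithmic factors, throughout the 2-norm neighbourhood of a prescribed segment of the central path. This is optimal up to such factors, and $\Omega(l)$ iterations may be needed if either the quadratic term or the noise is removed.

**Keywords** interior-point methods · primal block-angular problems · multicommodity network flows · preconditioned conjugate gradient · regularizations · smoothed analysis

**Mathematics Subject Classification** 90C06 · 90C20 · 90C51 · 65F08

## 1 Introduction

A primal block-angular problem consists of independent blocks coupled by $l$ linking constraints, multicommodity flows being the standard example. The interior-point method of [3, 4] factorizes the blocks and leaves the linking constraints to a PCG. Its preconditioner truncates a power series, whose convergence is governed by a spectral radius $\rho\in[0,1)$.

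This work starts from an observation of Castro and Cuesta [5]: on some multicommodity instances, a quadratic objective reduces the number of PCG iterations by one to two orders of magnitude. They derived an upper bound on $\rho$ and gave conditions under which, at a fixed point, a quadratic term decreases it. They then proposed a regularization of size $q\mu$ for linear problems. However, for multicommodity flows their bound tends to 1, with either objective, as soon as one capacity has a positive multiplier. It therefore leaves a question open. *Is the advantage of a quadratic objective a constant factor, or does it change the order of the work?*

We show that it changes the order. Let $\delta$ be the weight of the quadratic term, and shift the linking right-hand side by $\varepsilon$ in a generic direction. For a bounded, strictly feasible problem with nonunique linking multipliers that satisfies a rank condition, Theorem 1 gives

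$$1-\rho\;\asymp\;\min\left\{1,\ \frac{(\delta+\mu)(\varepsilon+\mu)^2}{\mu}\right\}$$

near the optimum, with constants depending on the instance. Table 1 lists some cases.

**Table 1** Order of $1-\rho$ when the linking multipliers are not unique

| Problem and path | $\delta$ | $\varepsilon$ | $1-\rho$ |
|---|---|---|---|
| Linear | $0$ | $0$ | $\mu^2$ |
| Linear, barrier of [5] | $q\mu$ | $0$ | $(1+q)\mu^2$ |
| Quadratic | $1$ | $0$ | $\mu$ |
| Quadratic, shifted | $1$ | $\mu^{1/2}$ | $1$ |
| Linear, regularized and shifted | $\mu^{1/2}$ | $\mu^{1/4}$ | $1$ |

Our main result concerns the PCG iterations themselves. Theorem 2 bounds them for arbitrary blocks and linking matrices, assuming that the block objectives are strictly convex and the linking right-hand side has Laplace noise. Table 2 gives the consequences for the multicommodity class of Subsection 4.1, which has bounded data, a bounded number of commodities and a feasibility margin.

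**Table 2** Worst-case number of PCG iterations in one system, for tolerance $1/l$ and noise of order $1/\ln l$

| Objective | Capacities | Iterations |
|---|---|---|
| Quadratic | perturbed | $O(\sqrt l\,\ln l)$ with high probability; $\Omega(\sqrt{l\ln l})$ |
| Quadratic | unperturbed | $\Theta(l)$ |
| Linear, also with the barrier of [5] for fixed $q$ | perturbed | $\Theta(l)$ with probability at least $1/2$ |

This preconditioner was also analyzed in [6], through principal angles. In [2] it was replaced by another one in the last iterations. The connection between degeneracy and ill-conditioned normal equations is classical [14]. Known remedies include basis preconditioners [18] and primal-dual proximal regularization [9, 13].

Right-hand-side perturbations go back to Charnes [7]. Random ones make a problem nondegenerate almost surely [20], and perturbed bounds have been used to predict active sets [21]. Smoothed analyses exist for interior-point methods [12] and for conjugate gradients [11, 17].

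Our results differ from this work in three respects. (1) The preconditioner is left unchanged and there is no dual regularization. (2) Unlike in [11, 12, 17], no matrix is perturbed. (3) We control all the small eigenvalues together, which gives one iteration bound for a whole segment of the path, with only doubly logarithmic dependence on the range of $\mu$.

Section 2 recalls the method. Section 3 studies the spectral radius, and Section 4 the number of PCG iterations. Section 5 gives the lower bounds.

## 2 Outline of the method and of its central path

We consider

$$\min\ f(x)=c^Tx+\tfrac12x^TQx\quad\text{s. to}\quad Nx=b,\quad Lx=a,\quad 0\le x\le u. \tag{1}$$

Here $x=(x^1,\dots,x^k,x^0)\in\mathbb R^n$, and $x^0\in\mathbb R^l$ are the linking slacks. The matrix $N=[\operatorname{diag}(N_1,\dots,N_k)\ \ 0]$ has full row rank, and $L=[L_1\ \cdots\ L_k\ \ I]$. The matrix $Q=\operatorname{diag}(Q_1,\dots,Q_k,Q_0)$ is diagonal and positive semidefinite. Upper bounds may be infinite, but the feasible sets are assumed bounded.

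Let $s_r(x)$ denote the at most $2n$ finite quantities $x_j$ and $u_j-x_j$. Let $V(a)$ be the optimal value of (1), and $\mathcal A$ the open convex set of vectors $a$ for which (1) is strictly feasible.

For $a\in\mathcal A$ and $\mu>0$, the central point $x$ minimizes $\phi=f-\mu\sum_r\ln s_r$ subject to the equality constraints. Thus $\nabla\phi(x)+N^T\zeta+L^Ty=0$, where $y=y(\mu,a)$ are the linking multipliers. At this point

$$\Theta^{-1}=\nabla^2\phi(x)=Q+\mu X^{-2}+\mu(U-X)^{-2},$$

where $X=\operatorname{diag}(x)$ and $U=\operatorname{diag}(u)$. The normal equations have blocks $B=N\Theta N^T$, $C=N\Theta L^T$ and $D=L\Theta L^T$. The PCG is applied to $S=D-C^TB^{-1}C$ with preconditioner $D$. The eigenvalues $\lambda_j$ of $D^{-1}S$ lie in $(0,1]$, and the smallest is $1-\rho$.

We write $\operatorname{it}(\Theta,\eta)\le l$ for the number of PCG iterations that reduces the $S$-norm of the error by a factor $\eta\in(0,1)$, in exact arithmetic and for every right-hand side. If the initial error has squared $S$-norm $e_j$ along the $j$th eigenvector, then after $m$ iterations its squared $S$-norm is

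$$\min\Big\{\sum_je_jP(\lambda_j)^2:\ \deg P\le m,\ P(0)=1\Big\}. \tag{2}$$

Keeping $\nu$ terms of the power series replaces $\lambda_j$ by $1-(1-\lambda_j)^\nu\in[\lambda_j,1]$. Our upper bounds on iterations then remain valid, and our lower bounds are divided by $\nu$.

The following facts are standard.

**Lemma 1** *Let $a\in\mathcal A$, and let $x$ be the central point for $\mu$.*

*(i) We have $v^TSv=\min_\zeta\|\Theta^{1/2}(L^Tv+N^T\zeta)\|^2$, so $S\succeq\Theta_0$. Also $h^TS^{-1}h=\min\{w^T\Theta^{-1}w:Nw=0,\ Lw=h\}$.*

*(ii) The multipliers are smooth in $a$, and $\partial y/\partial a=-S^{-1}$.*

*(iii) Every feasible $x'$ satisfies*

$$\mu\sum_r\frac{s_r(x')}{s_r(x)}\le2n\mu+f(x')-f(x). \tag{3}$$

*In particular, $f(x)\le V(a)+2n\mu$.*

*(iv) Along the path, $|d\ln s_r/d\ln\mu|\le\sqrt{2n}$.*

*Proof* Part (i) gives the values of two least-squares problems. Part (ii) follows by differentiating the optimality conditions, since $S^{-1}$ is the last diagonal block of the inverse normal matrix. For (iii), combine $\nabla\phi(x)^T(x'-x)=0$ with the convexity of $f$. For (iv), differentiate the optimality conditions in $\ln\mu$ and multiply by $\dot x$. With $\alpha_r=\dot s_r/s_r$, this gives $\sum\alpha_r^2\le\sum\alpha_r\le\sqrt{2n}\,\|\alpha\|$. ∎

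## 3 Quadratic terms change the rate at which the spectral radius tends to 1 ...

We first relate $S$ to the second differences of the optimal value,

$$\Delta_a(h)=\tfrac12\big(V(a+h)+V(a-h)\big)-V(a).$$

The next lemma is a version of the Dikin ellipsoid inclusions [19]. It says that $S$ describes the changes of $a$ on which $V$ is affine up to an error $\mu$.

**Lemma 2** *At the central point for $\mu$:*

*(i) if $\Delta_a(h)\le\mu$, then $h^TS^{-1}h\le(2n+2)^2\mu$;*

*(ii) if $h^TS^{-1}h\le\mu$, then $\Delta_a(h)\le(2n+1)\mu$.*

*Proof* (i) Write optimal solutions for $a\pm h$ as $x'\pm w$. Then $x'$ is feasible for $a$, $Nw=0$, $Lw=h$, and

$$[f(x')-V(a)]+\tfrac12w^TQw=\Delta_a(h)\le\mu.$$

Both terms on the left are nonnegative. Hence $w^TQw\le2\mu$, and (3) gives $\sum s_r(x')/s_r(x)\le2n+1$. Since $x'\pm w$ satisfy the bounds, $|w_j|\le s_r(x')$ whenever $s_r$ belongs to variable $j$. Therefore $w^T\Theta^{-1}w\le2\mu+(2n+1)^2\mu$, and Lemma 1(i) applies.

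(ii) Take the minimizer $w$ of Lemma 1(i). From $w^T\Theta^{-1}w\le\mu$ it follows that $x\pm w$ satisfy the bounds and that $w^TQw\le\mu$. These points are feasible for $a\pm h$, so $\Delta_a(h)\le f(x)+\mu/2-V(a)$. Now use Lemma 1(iii). ∎

Fix $a\in\mathcal A$, suppose that $Q_1,\dots,Q_k\succ0$, and put $f_\delta=c^Tx+\frac\delta2x^TQx$. We treat two cases together.

- In the *quadratic case*, the original objective is $f_1$, and $\delta=1$.
- In the *linear case*, the original objective is $f_0$, and $\delta\in[0,\delta_0]$ is a regularization.

The original problem is called *degenerate* if its optimal linking multipliers are not unique. Equivalently, its value function is not differentiable at $a$. We use the following rank condition.

**(R)** At every optimal solution of the original problem, the columns of $L$ of the variables strictly between their bounds span $\mathbb R^l$.

It holds, for example, if $L_i=I$, $a>0$ and there are no individual upper bounds.

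**Theorem 1** *There are $\delta_0>0$ and finitely many hyperplanes with the following property. Fix $d\in\mathbb R^l$ outside these hyperplanes. Let $\rho$ be the spectral radius at the central point with objective $f_\delta$, parameter $\mu$ and right-hand side $a+\varepsilon d$. Put $\chi=\min\{1,(\delta+\mu)(\varepsilon+\mu)^2/\mu\}$. Then, for all sufficiently small $\mu>0$ and $\varepsilon\ge0$:*

*(i) $1-\rho\gtrsim\chi$.*

*(ii) If the problem is degenerate and (R) holds, then $1-\rho\asymp\chi$.*

*(iii) If the problem is not degenerate and $\varepsilon=0$, then $1-\rho\gtrsim1$. In the linear case this is asserted for $\delta=q\mu$ with fixed $q\ge0$.*

*The constants depend only on the instance and $d$, and in (iii) also on $q$.*

*Proof* For $a'$ near $a$, define $x^*(a')$ as follows. In the quadratic case it is the optimal solution. In the linear case it is the optimal solution with least $x^TQx$.

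In the linear case, $x^*$ also minimizes $f_\delta$ for small $\delta$, by the argument of [16]. Indeed, by Hoffman's bound [15], every feasible $x$ has an optimal $x'$ with $\|x-x'\|\le Hc^T(x-x')$, where $H$ does not depend on $a'$. The feasible sets are uniformly bounded. So, for $\delta_0$ small and $\delta\le\delta_0$,

$$f_\delta(x)-f_\delta(x^*)\ge f_\delta(x)-f_\delta(x')\ge\tfrac12c^T(x-x'). \tag{4}$$

In both cases, then, $x^*$ is the unique solution of a strictly convex quadratic program. Each choice of active bounds in its optimality conditions gives a polyhedron of vectors $a'$ on which $x^*$ is affine. Consequently $x^*$ is Lipschitz near $a$, and so is $V^\delta=f_\delta(x^*)$, uniformly in $\delta$. Below, $\Delta$ refers to $V^\delta$.

Finally, $\Theta_0\preceq S$, and $\Theta_i\lesssim1/(\delta+\mu)$ entrywise for $i\ge1$. Therefore

$$\frac1{1-\rho}\lesssim1+\frac{\|S^{-1}\|}{\delta+\mu}. \tag{5}$$

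(i) The full-dimensional polyhedra that contain $a$ cover a neighbourhood of $a$. We exclude the directions $d$ parallel to their facets. Then $d$ is interior to the tangent cone at $a$ of one of them. For small $\varepsilon$, this polyhedron contains a ball of radius $\asymp\varepsilon$ around $a+\varepsilon d$.

On that ball $x^*$ is affine, so $\Delta_{a+\varepsilon d}(h)\lesssim\delta\|h\|^2$. By Lipschitz continuity, $\Delta_{a+\varepsilon d}(h)\lesssim\|h\|$ for all small $h$. Hence $\Delta_{a+\varepsilon d}\le\mu$ on a ball of radius $\gtrsim\min\{\varepsilon+\mu,\sqrt{\mu/\delta}\}$. Lemma 2(i) gives

$$\|S^{-1}\|\lesssim\delta+\frac{\mu}{(\varepsilon+\mu)^2},$$

and (5) proves (i).

(ii) Two different subgradients of the original value function give a unit vector $v$ with $\Delta_a(tv)\gtrsim t$ for small $t>0$. In the linear case this remains true for $V^\delta$ after decreasing $\delta_0$, because $V^\delta-V^0$ has Lipschitz constant $O(\delta)$.

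Moving $a$ to $a+\varepsilon d$ changes $\Delta$ by $O(\varepsilon)$. Thus $\Delta_{a+\varepsilon d}(tv)>(2n+1)\mu$ when $t$ is a large enough constant multiple of $\varepsilon+\mu$. By Lemma 2(ii),

$$\lambda_{\min}(S)\le t^2/\mu\lesssim(\varepsilon+\mu)^2/\mu.$$

By Lemma 1(iii), together with (4) in the linear case, the central points approach the original optimal set as $\mu,\varepsilon\to0$, uniformly in $\delta$. If $\hat x_j$ is the distance from $x_j$ to its nearest bound, then $\Theta_{jj}\gtrsim\hat x_j^2/(\delta+\mu)$. Condition (R) and compactness give $\lambda_{\min}(D)\gtrsim1/(\delta+\mu)$. The claim follows from (i) and $1-\rho\le\lambda_{\min}(S)/\lambda_{\min}(D)$.

(iii) In the quadratic case, $V^1$ is piecewise quadratic and differentiable at $a$, so $\Delta_a(h)\lesssim\|h\|^2$. Lemma 2(i) gives $\|S^{-1}\|\lesssim1$. In the linear case, $V^0$ is affine near $a$, so $\Delta_a(h)\lesssim q\mu\|h\|$ and $\|S^{-1}\|\lesssim\mu$. In both cases (5) finishes the proof. ∎

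Thus, under (R), it is degeneracy that drives $\rho$ to 1. On a degenerate linear problem the barrier of [5] improves $1-\rho$ by a factor of order $1+q$, and leaves the exponent of $\mu$ unchanged. A larger regularization without a shift still gives $1-\rho\lesssim\mu$. A shift without regularization gives $1-\rho\asymp(\varepsilon+\mu)^2$. Used together, as in the last row of Table 1, they keep $\rho$ away from 1 on a path whose limit points solve the original problem.

## 4 ... and, with random capacities, they bound the PCG iterations

The constants of Section 3 depend on the instance. We now give a bound with an absolute constant. Assume $Q_1,\dots,Q_k\succ0$, and let

$$\bar D=\sum_{i=1}^kL_iQ_i^{-1}L_i^T.$$

Let $a$ have density $\varphi(a)\propto\exp(-\|a-\bar a\|_\sigma)$, where $\|h\|_\sigma=\sum_j|h_j|/\sigma_j$. In other words, each $\bar a_j$ receives independent Laplace noise of scale $\sigma_j>0$. For $a\in\mathcal A$ define

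$$T(\mu)=\|\bar D\,y(\mu,a)\|_\sigma,\qquad\bar T(\mu)=\max_{\mu\le\mu'\le2\mu}T(\mu').$$

We call two positive diagonal matrices *$\omega$-close* if corresponding entries differ by a factor of at most $\omega$.

**Theorem 2** *Let $0<\mu_1\le\mu_2$ and $0<p<1$. With probability at least $1-p$, either $a\notin\mathcal A$ or the following holds. For every $\mu\in[\mu_1,\mu_2]$, every $\eta\in(0,1)$, every $\omega\ge1$ and every $\Theta'$ that is $\omega$-close to $\Theta(\mu)$,*

$$\operatorname{it}(\Theta',\eta)\le100\,\omega\Big(\sqrt{\bar T(\mu)\Lambda}+\Lambda\Big),\qquad\Lambda=\ln\frac{2n\,(1+\ln(\mu_2/\mu_1))}{p\,\eta}.$$

Two lemmas are needed. The first uses a monotone change of variables, as in Alexandrov's maximum principle and in the analysis of objective perturbation in [8].

**Lemma 3** *For all $\mu,\tau>0$,*

$$\mathbb E\Big[\mathbf 1_{a\in\mathcal A}\,\det(I+\tau\bar DS^{-1})\,e^{-\tau T(\mu)}\Big]\le1.$$

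*Proof* Put $\Phi(a)=a-\tau\bar Dy(\mu,a)$. By Lemma 1(ii), its Jacobian is $I+\tau\bar DS^{-1}$, whose determinant is at least 1.

The map is injective on $\mathcal A$. Indeed, if $\Phi(a)=\Phi(a')$, then

$$(y-y')^T(a-a')=\tau(y-y')^T\bar D(y-y')\ge0.$$

By Lemma 1(ii) and the convexity of $\mathcal A$, the left side is negative unless $a=a'$.

The triangle inequality gives $\varphi(\Phi(a))\ge\varphi(a)e^{-\tau T(\mu)}$. Therefore

$$1\ge\int_{\Phi(\mathcal A)}\varphi=\int_{\mathcal A}\varphi(\Phi(a))\det(I+\tau\bar DS^{-1})\,da\ge\int_{\mathcal A}\varphi(a)\,e^{-\tau T(\mu)}\det(I+\tau\bar DS^{-1})\,da.\qquad∎$$

The second lemma is a form of the estimate of Axelsson and Lindskog [1] for small eigenvalues.

**Lemma 4** *For an integer $r\ge1$, let $E=\sum_j\max\{0,-\ln(r^2\lambda_j)\}$. Then $\operatorname{it}(\Theta,\eta)\le r(3E+\ln(6/\eta))$.*

*Proof* The identity $g(\sin^2\theta)=\sin^2r\theta$ defines a polynomial of degree $r$, with $g(0)=0$ and $0\le g\le1$ on $[0,1]$. Let $J=\{j:\lambda_j<1/(4r^2)\}$. Then $|J|\le E$.

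For $j\in J$, the inequality $\sin t\ge2t/\pi$ on $[0,\pi/2]$ gives $g(\lambda_j)\ge r^2\lambda_j/3\ge(r^2\lambda_j)^2$. Hence $\prod_{j\in J}(1-g/g(\lambda_j))$ equals 1 at 0, vanishes at these eigenvalues, and has modulus at most $e^{2E}$ on $[0,1]$.

Multiply it by the Chebyshev polynomial of degree $m'$ for $[1/(4r^2),1]$, normalized to be 1 at 0. On that interval this polynomial has modulus at most $2e^{-m'/r}$. With $m'=\lceil r(2E+\ln(2/\eta))\rceil$, the product has modulus at most $\eta$ at every eigenvalue. Its degree is at most $rE+m'$, and (2) gives the result. ∎

*Proof of Theorem 2* Choose a grid in $[\mu_1,\mu_2]$ containing both endpoints, with spacing at most $1/(2n)$ in $\ln\mu$. At most $2n(1+\ln(\mu_2/\mu_1))$ points are needed. Apply Lemma 3 and Markov's inequality at each grid point $\mu'$, for each $\tau=t^{-2}$ with $t=1,\dots,l$. Since $l\le n$, with probability at least $1-p$ either $a\notin\mathcal A$ or, for all these pairs and every $\eta$,

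$$\ln\det\big(I+t^{-2}\bar DS(\mu')^{-1}\big)\le T(\mu')/t^2+2\Lambda. \tag{6}$$

Given $\mu$, let $\mu'\in[\mu,2\mu]$ be the next grid point. By Lemma 1(iv), $\Theta(\mu)$ and $\Theta(\mu')$ are $e^2$-close.

Let $\kappa_j$ be the eigenvalues of $\bar DS(\mu')^{-1}$. At any central point,

$$D\preceq\Theta_0+\bar D\preceq S+\bar D.$$

Both $D$ and $S$ are monotone and homogeneous in $\Theta$, by Lemma 1(i). So the eigenvalues $\lambda_j'$ for $\Theta'$, suitably ordered, satisfy

$$1/\lambda_j'\le(e^2\omega)^2(1+\kappa_j).$$

Take $t=\lfloor\sqrt{\bar T(\mu)/\Lambda}\rfloor+1$. If $t>l$, the theorem follows from $\operatorname{it}\le l$. Otherwise put $r=\lceil e^2\omega t\rceil\le9\omega t$. Then $1/(r^2\lambda_j')\le1+\kappa_j/t^2$, and (6) gives $E\le3\Lambda$ in Lemma 4. Since $\ln(6/\eta)\le2\Lambda$, that lemma yields $\operatorname{it}(\Theta',\eta)\le11r\Lambda\le99\,\omega t\Lambda$. ∎

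Theorem 2 covers, with $\omega=4$, every feasible primal-dual iterate in the usual 2-norm neighbourhood. To check this, let $s'$ and $z'$ be its bound slacks and multipliers. Put $\gamma_r=s_r'z_r'/\mu$, and suppose $\sum(\gamma_r-1)^2\le1/4$. Let $s$ and $z_r=\mu/s_r$ be the central values, and set $\beta_r=s_r'/(s_r\sqrt{\gamma_r})$. The inequality $(s'-s)^T(z'-z)=(x'-x)^TQ(x'-x)\ge0$ becomes

$$\sum_r\sqrt{\gamma_r}\,(\beta_r+\beta_r^{-1}-2)\le\sum_r(\sqrt{\gamma_r}-1)^2\le\tfrac14.$$

Hence $\beta_r\in[1/2,2]$, and $z_r'/s_r'=\beta_r^{-2}\mu/s_r^2$ is within a factor 4 of its central value.

### 4.1 The case of multicommodity flows

Here $L_i=I$, and the slacks have neither costs nor upper bounds. Then $\bar D$ is diagonal and $y_j=\mu/x_j^0>0$. Since $\Theta_i\preceq Q_i^{-1}$, the bound of [5, Subsection 3.1] implies the first formula below, while Theorem 2 uses the second:

$$\frac1{1-\rho}\le1+\max_j\frac{\bar D_{jj}y_j}{x_j^0},\qquad T=\sum_j\frac{\bar D_{jj}y_j}{\sigma_j}.$$

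The slack, which vanishes on saturated arcs, has been replaced by the noise level, and the maximum by a sum. That sum can be bounded in advance.

For $K\ge2$, let $\mathcal M_K$ be the class of these problems, on arbitrary networks with $l$ arcs, such that:

- there are at most $K$ commodities, and the linear costs have modulus at most $K$;
- the quadratic coefficients of the flows and the nominal capacities $\bar a_j$ lie in $[1/K,K]$;
- the problem is strictly feasible with capacities $(1-1/K)\bar a$.

**Corollary 1** *Take an instance of $\mathcal M_K$. Let $p\le1/2$, $\mu_1\le\mu_2\le1$, and $\sigma_j=\sigma\le1/(2K^2\ln(l/p))$ for all $j$. With probability at least $1-2p$, the perturbed problem is strictly feasible and, for all $\mu$, $\eta$, $\omega$ and $\Theta'$ as in Theorem 2,*

$$\operatorname{it}(\Theta',\eta)=O_K\big(\omega\sqrt{l\Lambda/\sigma}\big).$$

*Proof* With probability at least $1-p$, $\|a-\bar a\|_\infty\le1/(2K^2)$. Take a strictly feasible flow for $(1-1/K)\bar a$ and enlarge its slacks. This gives a strictly feasible $x'$ for $a$, with all linking slacks at least $1/(2K^2)$. By (3),

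$$\sum_jy_j\le2K^2\big(2n\mu+f(x')-f(x)\big)=O_K(l)\qquad\text{for }\mu\le2.$$

Since $\bar D_{jj}\le K^2$, we get $\bar T=O_K(l/\sigma)$. If $\Lambda\le l/\sigma$, apply Theorem 2. Otherwise use $\operatorname{it}\le l$. ∎

For example, take $p=\eta=1/l$, $\sigma=1/(4K^2\ln l)$ and $\ln(\mu_2/\mu_1)\le l^{O(1)}$. The bound is then $O_K(\sqrt l\ln l)$ throughout the 2-norm neighbourhood.

## 5 Lower bounds for network problems

The next theorem shows that Corollary 1 is sharp up to logarithmic factors, and that it needs both the quadratic term and the noise. All the instances have a single commodity, and $\Theta$ is taken on the central path.

**Theorem 3**

*(a) Let $1\le\ln(1/\eta)\le l/152$. Some instance of $\mathcal M_3$ with at most $l$ arcs satisfies*

$$\operatorname{it}(\Theta,\eta)\ge\sqrt{l\ln(1/\eta)/38}$$

*for every $a$ with $\|a-\bar a\|_\infty\le1/2$ and all sufficiently small $\mu$.*

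*(b) For every even $l\ge4$ and every sufficiently small $\mu$, some unperturbed instance of $\mathcal M_3$ with $l$ arcs has $\operatorname{it}(\Theta,1/e)\ge l/2$.*

*(c) For every even $l$, some instance of $\mathcal M_3$ with $l$ arcs has the following property. Replace its quadratic term by the regularization $\frac12q\mu\|x^1\|^2$ of [5], with any fixed $q\ge0$. Use noise of scale $\sigma\le1/(2\ln8l)$. For every sufficiently small $\mu$, with probability at least $1/2$, the problem is strictly feasible and*

$$\operatorname{it}(\Theta,l^{-1/2})\gtrsim\frac{l}{1+\sigma\sqrt q},$$

*with an absolute constant.*

We first give two lemmas on polynomials. The first is classical.

**Lemma 5** *Let $m$ be an integer and $m\ge\Lambda_0\ge1$. There are numbers $0<\lambda_0<\dots<\lambda_m\le1/2$, with $\sum1/\lambda_i\le38m^2/\Lambda_0$, having the following property. If $D^{-1}S$ has eigenvalues sufficiently close to them, or to their halves, then $\operatorname{it}(\Theta,e^{-\Lambda_0})>m$.*

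*Proof* Put $\tau=(\Lambda_0/(5m))^2$, and take the Chebyshev extreme points

$$\lambda_i=\tau+(\tfrac12-\tau)\sin^2\frac{i\pi}{2m}\ge\tau+\frac{3i^2}{8m^2}.$$

Comparison with an integral gives $\sum1/\lambda_i\le1/\tau+2.6\,m/\sqrt\tau\le38m^2/\Lambda_0$.

Let $\ell_i$ be the Lagrange polynomials for these nodes. The values $\ell_i(0)$ alternate in sign. So $\mathcal L=\sum|\ell_i(0)|$ is the modulus at 0 of the Chebyshev polynomial of $[\tau,1/2]$ with unit maximum on that interval. Thus

$$\mathcal L\le\left(\frac{1+\sqrt{2\tau}}{1-\sqrt{2\tau}}\right)^m\le e^{4m\sqrt\tau}<e^{\Lambda_0}.$$

In (2), choose $e_i=|\ell_i(0)|/\mathcal L$, which sum to 1. From $1=\sum\ell_i(0)P(\lambda_i)$ and the Cauchy–Schwarz inequality, $\sum e_iP(\lambda_i)^2\ge\mathcal L^{-2}$. Finally, $\mathcal L$ is continuous in the nodes and invariant under scaling them. ∎

The second lemma uses the exchangeability of leverage scores, as in [10].

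**Lemma 6** *Mark each of $G$ indices independently with probability $\vartheta$. Give the marked ones independent uniform points $w_j\in[-1,1]$. With probability at least $1-4(M+1)/(\vartheta G)$, every polynomial of degree at most $M$ satisfies $P(0)^2\le\sum_jP(w_j)^2$.*

*Proof* Take an independent uniform $\xi\in[-1/2,1/2]$, and keep the points within distance $1/2$ of $\xi$. Their number $H$ is binomial with parameters $G$ and $\vartheta/2$. Given $H$, the point $v_0=-\xi$ and the kept points $v_i=w_{j_i}-\xi$ are independent and uniform on $[-1/2,1/2]$.

Let $\Pi$ be the orthogonal projector onto the space of vectors $(P(v_i))_{i=0}^H$ with $\deg P\le M$. Its trace is at most $M+1$. By exchangeability,

$$\mathbb E\,\Pi_{00}\le(M+1)\,\mathbb E\frac1{H+1}\le\frac{2(M+1)}{\vartheta G}.$$

Also $P(v_0)^2\le\Pi_{00}\sum_{i=0}^HP(v_i)^2$. If $\Pi_{00}\le1/2$, then $P(v_0)^2\le\sum_{i\ge1}P(v_i)^2$, and translating by $\xi$ gives the conclusion. Markov's inequality bounds the probability that $\Pi_{00}>1/2$. ∎

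*Proof of Theorem 3* Each network is a disjoint union of cycles, so $D$ and $S$ are block diagonal. For an arc $i$, let $\theta_i$ and $\theta_{0i}$ be the entries of $\Theta$ for its flow and its slack.

(a) Use Lemma 5 with $\Lambda_0=\ln(1/\eta)$ and $m=\lfloor\sqrt{l\Lambda_0/38}\rfloor\ge\Lambda_0$. For each of its numbers $\lambda$, put $R=1/\lambda-1\ge1$, and send two units of flow between two new nodes along two routes:

- a direct arc, with nominal capacity 1 and cost $x^2/2$;
- a path of $\lfloor R\rfloor$ arcs, each with nominal capacity 3 and cost $2x+Rx^2/(2\lfloor R\rfloor)$.

The total number of arcs is at most $\sum1/\lambda\le l$.

At the optimum the direct arc is saturated, with a positive multiplier. The path carries a flow in $[1/2,3/2]$ and is unsaturated. As $\mu\to0$, each $\theta_i$ tends to the inverse of its quadratic coefficient. Also $\theta_{0i}\to0$ on the direct arc, and $\theta_{0i}\to\infty$ on the path.

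By Lemma 1(i), the block of $S$ for this cycle is $\Theta_0+vv^T/\sum_i\theta_i^{-1}$, where $v$ is the signed incidence vector of the cycle. The corresponding block of $D^{-1/2}SD^{-1/2}$ therefore tends to $\operatorname{diag}(1/(1+R),1,\dots,1)$. Since $1/(1+R)=\lambda$, Lemma 5 applies.

For (b) and (c), take $G=l/2$ pairs of parallel arcs. Each pair carries one unit of flow and has linear costs 0 and 2, unit quadratic coefficients, and capacities $a_1$ and $a_2$. For one pair, $B=\theta_1+\theta_2$ is a scalar and $C=(\theta_1,\theta_2)$. So $D^{-1}S$ has the eigenvalues 1 and

$$\lambda=\frac{(\theta_1^{-1}+\theta_{01}^{-1})^{-1}+(\theta_2^{-1}+\theta_{02}^{-1})^{-1}}{\theta_1+\theta_2}. \tag{7}$$

(b) Set $a_1=1-t\sqrt\mu$ with $t>0$ fixed, and $a_2=2$. As $\mu\to0$, the flows $x_1$ and $x_2$ tend to 1 and 0, with $x_2\ge t\sqrt\mu$. The optimality condition

$$x_1-\mu/x_1+y_1=2+x_2-\mu/x_2+y_2$$

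gives $y_1\to1$. The first slack is thus $O(\mu)$, and $x_2=t\sqrt\mu+O(\mu)$. Hence

$$\theta_1\to1,\qquad\theta_2\to\frac{t^2}{1+t^2},\qquad\theta_{01}\to0,\qquad\theta_{02}\to\infty.$$

By (7), $\lambda\to t^2/(1+2t^2)$, which can be any number in $(0,1/2)$. Choose the $G$ values of $t$ to obtain the halved nodes of Lemma 5 with $m=G-1$ and $\Lambda_0=1$.

(c) Take nominal capacities 1 and 2. With probability at least $7/8$, no capacity changes by more than $1/2$, and the problem is strictly feasible.

Put $\beta=1+q$, $t_1=\min\{\sigma,\beta^{-1/2}\}$ and $t=1-a_1$. Call a pair *good* if $0<t\le t_1$ and $|a_2-2|\le1/2$. In a good pair the flows tend to $1-t$ and $t$. By (7), $\lambda$ tends to $\lambda(t)=\alpha_1/(\alpha_2+\alpha_3)$, where

$$\alpha_1=\frac1{q+t^{-2}+(a_2-t)^{-2}},\qquad\alpha_2=\frac1{q+(1-t)^{-2}},\qquad\alpha_3=\frac1{q+t^{-2}}.$$

On $(0,t_1]$ we have

$$t^2/2\le\alpha_1\le t^2,\qquad\frac1{4\beta}\le\alpha_2+\alpha_3\le\frac2\beta,\qquad|t\alpha_i'|\le2\alpha_i.$$

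It follows that $\sqrt{\lambda(t)}$ lies between $t\sqrt\beta/2$ and $2t\sqrt\beta$, and that it is $4\sqrt\beta$-Lipschitz. In particular, its range contains $(0,w]$, where $w=t_1\sqrt\beta/2$.

The density of $t$ on $(0,t_1]$ is at least $1/(2e\sigma)$. The condition on $a_2$ holds independently, with probability at least $1/2$. So, for every Borel set $F\subset(0,w]$,

$$\Pr\big(\text{the pair is good and }\sqrt{\lambda(t)}\in F\big)\ge\frac{|F|}{16e\sigma\sqrt\beta}=\vartheta\,\frac{|F|}w,$$

where

$$\vartheta=\frac{t_1}{32e\sigma}\gtrsim\frac1{1+\sigma\sqrt q}.$$

Give each number $\sqrt{\lambda(t)}/w$ an independent random sign. Using auxiliary randomness, we can then mark the pairs independently with probability $\vartheta$, so that the marked pairs are good and their signed numbers are uniform on $[-1,1]$.

If $\vartheta G<32$, the claim follows from $\operatorname{it}\ge1$. Otherwise let $m$ be the largest integer with $32(2m+1)\le\vartheta G$. Apply Lemma 6 with $M=2m$ to the polynomials $z\mapsto P(w^2z^2)$. With probability at least $7/8$,

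$$\sum_{\text{good pairs}}P(\lambda(t))^2\ge1\qquad\text{whenever }\deg P\le m,\ P(0)=1.$$

The nodes $\lambda(t)$ are positive, so more than $m$ of them must be distinct. The minimum of the left side is therefore continuous in the nodes, and it exceeds $1/2$ for the eigenvalues at all sufficiently small $\mu$.

Choose equal $e_j$ on these eigenvectors in (2), and zero elsewhere. The squared relative error after $m$ iterations exceeds $1/(2G)=1/l$. Hence $\operatorname{it}(\Theta,l^{-1/2})\ge m+1\gtrsim\vartheta G$.

With probability at least $3/4$, the problem is strictly feasible and this holds for all sufficiently small $\mu$. By Fatou's lemma, the probability is at least $1/2$ for each sufficiently small fixed $\mu$. ∎

## 6 Conclusions

A strictly convex separable objective changes the order of both quantities studied here. On degenerate problems satisfying (R), it improves $1-\rho$ from $\mu^2$ to $\mu$. On the perturbed multicommodity problems of Subsection 4.1, it improves the worst-case number of PCG iterations from $l$ to $\sqrt l$, up to logarithmic factors. A regularization proportional to $\mu$, with a fixed weight, reproduces neither improvement. A larger one, combined with a vanishing shift of the linking right-hand side, keeps the spectral radius away from 1 even for degenerate linear problems.

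The iteration bounds assume exact arithmetic, and the lower bounds refer to the worst right-hand side of the linear system. Theorem 2 describes the perturbed problem rather than the nominal one. Three tasks remain: to bound the number of interior-point iterations on the shifted paths, to extend Theorem 2 to wide neighbourhoods, and to test the shift computationally.
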